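\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\Rew}{\operatorname{Rew}}
\newcommand{\Sc}{\operatorname{Sc}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\title{A Statistical--Computational Gap in Private Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private training of nonconvex models pays for every iteration through composition, although only the final model is released. Exhaustive search avoids this cost, and it gives better guarantees when the dimension $d$ is below the sample size $n$. We prove that no efficient gradient-based method can match it. For Lipschitz and smooth losses under pure $\epsilon$-differential privacy, the smallest attainable gradient norm is $d/(\epsilon n)$. We show that with polynomially many loss and gradient queries it is $(d/(\epsilon n))^{2/3}$, up to logarithmic factors. We also determine the efficient rate under $\mu$-Gaussian differential privacy, where it is $(\sqrt d/(\mu n))^{2/3}$, and under $(\epsilon,\delta)$-differential privacy for all small $\delta$. The lower bounds hold in every dimension above a polylogarithm. They use no cryptographic assumption and require only the output to be private. In particular, the improved rate of Lowy, Ullman, and Wright cannot be attained with polynomially many queries. The proof builds a smooth loss that runs an encrypted fingerprinting attack on its own optimizer.
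\end{abstract}

\section{Introduction}

Neural networks are routinely fitted to records about individuals, and differential privacy (DP) \cite{DMNS} is the accepted way to limit what the fitted model reveals about them. The usual recipe perturbs each gradient and adds up the privacy costs of the iterations \cite{Abadi}. Gaussian differential privacy (GDP) \cite{DRS} makes this accounting essentially exact: Bu, Dong, Long, and Su \cite{BDLS} show that $T$ noisy gradient steps have a privacy parameter proportional to $\sqrt T$, and they convert the sharper accounting into better accuracy.

An exact account of one algorithm leaves open whether the cost had to be paid. Composition protects all the iterates, whereas only one model is published. An optimizer could inspect the data freely and randomize only at the end.

For nonconvex losses the standard benchmark is the gradient norm of the empirical risk at the output. Noisy gradient descent attains $(\sqrt d/(\epsilon n))^{1/2}$ \cite{WYX}, and variance reduction improves the exponent to $2/3$ \cite{Arora,TC}. The lower bound inherited from convex losses has exponent $1$ \cite{Arora}. Lowy, Ullman, and Wright \cite{LUW} then attained $d^{2/3}/(\epsilon n)$, which is better than the $2/3$ rate whenever $d<\epsilon n$. Their method evaluates the loss at exponentially many points. It is natural to hope for an efficient version, since in private convex optimization the optimal rates are attained in polynomial time \cite{BST}.

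We show that there is none among algorithms that access the losses through values and gradients. Table~\ref{tab} summarizes the rates. Our contributions are as follows.

\begin{enumerate}
\item[] \textbf{A statistical--computational gap.} Restricting an optimizer to polynomially many queries increases its error by a factor of at least $(\epsilon n/d)^{1/3}$, up to logarithms. For pure DP this is the exact factor, and it applies throughout the range $\mathrm{polylog}(n)\le d\le\epsilon n$ in which nontrivial accuracy is possible. See Section~\ref{sec:eps}.

\item[] \textbf{Optimal efficient rates.} We determine the best efficient rate under GDP, approximate DP, and pure DP, including its dependence on $\delta$. See Sections~\ref{sec:gdp} and~\ref{sec:eps}.

\item[] \textbf{Composition is the true price.} The optimal efficient method is analyzed by composition alone. Hiding the iterates, correlating the noise, or computing nonprivately before the release gains at most logarithmic factors. The losses responsible are described in Section~\ref{sec:hard}.
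\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Privacy & Polynomially many queries & Unlimited queries\\
\midrule
$\mu$-GDP & $\tilde\Theta\big((\sqrt d/\mu n)^{2/3}\big)$ & $\tilde O(d^{2/3}/\mu n)$\\
$(\epsilon,\delta)$-DP & $\tilde\Theta\big((\sqrt{d\lambda}/\epsilon n)^{2/3}\big)$ & $\tilde O\big(\min\{d^{2/3}\sqrt\lambda,d\}/\epsilon n\big)$\\
$\epsilon$-DP & $\tilde\Theta\big((d/\epsilon n)^{2/3}\big)$ & $\tilde\Theta(d/\epsilon n)$\\
\bottomrule
\end{tabular}
\caption{Attainable gradient norms, capped at $1$, with $\lambda=\min\{d,\log(1/\delta)\}$. The lower bounds in the middle column are the results of this paper.}
\label{tab}
\end{table}

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:alg} collects the upper bounds. Section~\ref{sec:results} states the lower bounds, and Section~\ref{sec:disc} discusses what remains open. Proofs are in the appendices.

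\subsection{Related Work}

Arora et al.\ \cite{Arora} argue informally, from the oracle lower bound of \cite{Arjevani}, that the exponent $2/3$ should be optimal for methods that privatize each gradient. Menart and Nikolov \cite{MN} prove running-time lower bounds for private convex optimization, mainly for methods of that kind. Our bounds concern accuracy and allow exact, nonprivate gradients.

Hiding the iterates does amplify privacy for smooth convex losses \cite{FMTT,AT}. Annamalai \cite{Annamalai} shows that it need not do so for noisy SGD on a nonconvex loss, by making the loss store a test statistic in the iterate. We borrow this idea. The new difficulty is that an arbitrary optimizer may look for the statistic and overwrite it.

Our attack uses fingerprinting codes \cite{BS,Tardos}, whose role in privacy lower bounds was established in \cite{Ullman,BUV}. We use the bias distribution of \cite{PTU}, and we duplicate records as in \cite{SU} to obtain the dependence on $\delta$. Enforcing the marking condition with one secret key per symbol comes from traitor tracing \cite{CFN,BN}, which underlies the computational hardness of private query release \cite{DNRRV,Ullman,KMUZ}. Long computations have been embedded in continuous landscapes to prove nonprivate lower bounds \cite{HY,Carmon}. In our instances the nonprivate problem is easy.

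\section{Preliminaries}\label{sec:prelim}

\subsection{Optimizers and Queries}

We identify a record with its loss $\ell:\R^d\to\R$, which is $1$-Lipschitz and $1$-smooth (its gradient is $1$-Lipschitz). A dataset $S=(\ell_1,\dots,\ell_n)$ has empirical risk $F_S=\frac1n\sum_i\ell_i$. Two datasets are \emph{neighbors} if they differ in one record. Throughout, $n,d\ge4$ and $|\cdot|$ is the Euclidean norm.

\begin{definition}
A \emph{$Q$-query optimizer} is a randomized algorithm that adaptively submits at most $Q$ pairs $(i,\theta)$, receives $\ell_i(\theta)$ and $\nabla\ell_i(\theta)$, and outputs $\hat\theta\in\R^d$. It is \emph{$\alpha$-accurate} if $\PP(|\nabla F_S(\hat\theta)|\le\alpha)\ge1/2$ whenever $F_S$ has a global minimizer in the unit ball.
\end{definition}

Computation between queries is unlimited. The promise on the minimizer puts us in the setting of \cite{LUW}, and it only strengthens a lower bound.

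\subsection{Privacy Definitions and Their Properties}

\begin{definition}[\cite{DMNS,DRS}]
An algorithm $M$ is \emph{$(\epsilon,\delta)$-DP} if $\PP(M(S)\in\mathcal E)\le e^\epsilon\PP(M(S')\in\mathcal E)+\delta$ for all neighbors $S,S'$ and events $\mathcal E$. The case $\delta=0$ is \emph{pure} $\epsilon$-DP. It is \emph{$\mu$-GDP} if, at every level, no test of $M(S)$ against $M(S')$ is more powerful than the best test of $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.
\end{definition}

For an optimizer these conditions apply to $\hat\theta$ alone. We assume $\epsilon,\mu\le1$ and $\delta\le1/e$, and write $\lambda=\min\{d,\log(1/\delta)\}$. The following facts are standard; see \cite{DRS}.

\paragraph{Composition and conversion.} Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\Delta/\sigma)$-GDP, and the values of $\mu^2$ add under adaptive composition. Pure $\epsilon$-DP implies $2\epsilon$-GDP. For an absolute constant $c>0$, $\mu$-GDP implies $(\epsilon,\delta)$-DP when $\mu\le c\epsilon/\sqrt{\log(1/\delta)}$.

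\paragraph{Group privacy.} Let $P,P'$ be the probabilities of an event on two datasets that differ in $J$ records. Then
\begin{equation}\label{eq:group}
P\le e^{J\epsilon}(P'+J\delta)\ \text{ under $(\epsilon,\delta)$-DP},\qquad P\le\sqrt{eP'}\ \text{ under $\mu$-GDP if }J\mu\le1 .
\end{equation}
The second bound is Cauchy--Schwarz applied to the group guarantee of $J\mu$-GDP.

\section{Algorithms and Their Privacy Analyses}\label{sec:alg}

The methods in this section are known. We restate them in our model so that the comparison with the lower bounds is exact.

\texttt{NoisySpider} is a full-batch form of the method of \cite{Arora}. It starts at $\theta_0$, takes the steps $\theta_{t+1}=\theta_t-\eta g_t/|g_t|$, and returns a uniformly random one of $\theta_0,\dots,\theta_{T-1}$. Here
\[
g_t=\begin{cases}\nabla F_S(\theta_t)+\mathcal N(0,\sigma^2I)&\text{if $q$ divides $t$},\\
g_{t-1}+\nabla F_S(\theta_t)-\nabla F_S(\theta_{t-1})+\mathcal N(0,\sigma^2I/q)&\text{otherwise.}\end{cases}
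\]
The competing approach runs the exponential mechanism \cite{MT} on a net of the unit ball, either to select a small gradient directly or, as in \cite{LUW}, to select $\theta_0$.

\begin{proposition}\label{prop:upper}
\begin{enumerate}
\item[(a)] With $O(n^3)$ queries one can attain accuracy $O((\sqrt d/\mu n)^{2/3})$ under $\mu$-GDP, and $\tilde O((\sqrt{d\lambda}/\epsilon n)^{2/3})$ under $(\epsilon,\delta)$-DP, including $\delta=0$.
\item[(b)] With $n^{O(d)}$ queries one can attain accuracy $O(d\log n/\epsilon n)$ under $\epsilon$-DP, and $O(d^{2/3}\log n/\mu n)$ under $\mu$-GDP.
\item[(c)] Every $\alpha$-accurate $\epsilon$-DP optimizer has $\alpha=\Omega(\min\{1,d/\epsilon n\})$.
\end{enumerate}
\end{proposition}

\section{Results}\label{sec:results}

Let $k=\lceil10\log_2(Qnd)\rceil$, and let $C$ be a sufficiently large absolute constant.

\subsection{The GDP Perspective}\label{sec:gdp}

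\begin{theorem}[Lower bound in GDP]\label{thm:gdp}
If $d\ge k^C$, then every $\alpha$-accurate $\mu$-GDP $Q$-query optimizer has
\[
\alpha\ge k^{-C}\min\Big\{1,\Big(\frac{\sqrt d}{\mu n}\Big)^{2/3}\Big\}.
\]
\end{theorem}

For polynomial $Q$ this matches \texttt{NoisySpider}. In polylogarithmic dimension, the best efficient rate is therefore $(\mu n)^{-2/3}$, while exhaustive search attains $(\mu n)^{-1}$.

\subsection{The $(\epsilon,\delta)$-DP Perspective}\label{sec:eps}

\begin{theorem}[Lower bound in $(\epsilon,\delta)$-DP]\label{thm:eps}
If $d\ge k^C$ and $0\le\delta\le k^{-C}/n$, then every $\alpha$-accurate $(\epsilon,\delta)$-DP $Q$-query optimizer has
\[
\alpha\ge k^{-C}\min\Big\{1,\Big(\frac{\sqrt{d\min\{d,\log(1/\delta)\}}}{\epsilon n}\Big)^{2/3}\Big\}.
\]
\end{theorem}

Since $Q$ enters only through its logarithm, comparison with Proposition~\ref{prop:upper} gives a superpolynomial separation.

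\begin{corollary}
Fix $0<a<1$ and let $d=\lceil n^a\rceil$. Under each of $1$-GDP, $(1,n^{-2})$-DP, and pure $1$-DP, exhaustive search improves on the best polynomial-query accuracy by a factor $\tilde\Omega((n/d)^{1/3})$. Any improvement by a factor $n^{\Omega(1)}$ requires $\exp(n^{\Omega(1)})$ queries.
\end{corollary}

\subsection{The Hard Losses}\label{sec:hard}

Both theorems follow from one construction. Below, $\Phi$ is a part common to all records and $D_b$ belongs to user $b$. A query returns the values and gradients of all permitted functions at one point.

\begin{proposition}\label{prop:core}
There is an absolute constant $C_0\ge1$ such that the following holds for all large $k$, with $\Gamma=k^{C_0}$. Let $N,L,B,Q\le2^{k/8}$ be positive integers with $B\ge k$. There are jointly random functions $\Phi,D_1,\dots,D_N$ on $\R^{d'}$, where $d'\le\Gamma B$, an index $b_0\in[N]$, and a set $\mathcal E\subset\R^{d'}$ with these properties.
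\begin{enumerate}
\item[(i)] The functions are $\Gamma$-Lipschitz and $\Gamma$-smooth, and $F=\Phi+\frac1{LN}\sum_bD_b$ has a global minimizer of norm at most $\Gamma$.
\item[(ii)] If a $Q$-query algorithm outputs a point with $|\nabla F|\le1/(k^3L)$ with probability at least $1/2$, then its output lies in $\mathcal E$ with probability at least $1/(\Gamma N)$.
\item[(iii)] If a $Q$-query algorithm is told $b_0$ but is not permitted to query $D_{b_0}$, then its output lies in $\mathcal E$ with probability at most $2^{-B}+2\exp(-BL/(\Gamma N^2))$.
\end{enumerate}
\end{proposition}

The landscape runs a program with $L$ stages. In each stage, user $b$ pulls a block of coordinates toward $B$ secret keys, which spell out part of that user's fingerprinting codeword. The common part then replaces a \emph{token} by a new one. A token encrypts two running totals. The \emph{count} measures how many keys have been presented. It sets the value of the loss, and it is large at every stationary point. The \emph{score} is the correlation of the presented keys with the codeword of $b_0$. The optimizer cannot see the score, but an attacker reads it off the output. A model of dimension about $B$ thus leaks as much as a transcript of length $BL$. Since only two totals are stored, the dimension need not grow with $N$ or $L$.

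Three points need care. First, the common part must reward good answers without revealing them; this is the role of the keys. Second, the optimizer must be unable to raise the count by sliding along the set of tokens. We stretch that set exponentially, in logarithmically many smooth steps. Third, pure DP requires the encryption to fail with probability exponentially small in $B$. We therefore give each token a $B$-dimensional random label and compare the real and simulated runs by likelihood ratio.

\section{Discussion}\label{sec:disc}

For efficient black-box training of smooth nonconvex models, Gaussian noise, variance reduction, and composition are optimal up to logarithms, and they are provably not statistically optimal.

We do not determine the rate with unlimited queries under GDP or for polynomially small $\delta$. Our instances cannot settle it, since an unlimited algorithm can read the whole token table. The logarithmic factors in our bounds are large, and the losses are artificial. It would be valuable to find properties of actual networks that exclude such losses and allow an efficient optimizer to beat composition.

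\appendix

\section{Omitted Details in Section~\ref{sec:alg}}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\alpha\le1$ and $F_S(\theta_0)-\inf F_S\le\Delta$. Take $\eta=\alpha/8$, $T=\lceil64\Delta/\alpha^2\rceil$, $q=\lfloor1/\eta\rfloor$, and $\sigma=\alpha/(12\sqrt d)$. Smoothness gives
\[
F_S(\theta_{t+1})\le F_S(\theta_t)-\eta|\nabla F_S(\theta_t)|+2\eta|g_t-\nabla F_S(\theta_t)|+\eta^2/2 .
\]
Since $\EE|g_t-\nabla F_S(\theta_t)|\le\sigma\sqrt{2d}\le\alpha/8$, summing yields $\EE|\nabla F_S(\hat\theta)|\le\alpha/2$. The two kinds of update have sensitivities $2/n$ and $2\eta/n$. So the method is $\mu$-GDP with
\begin{equation}\label{eq:spider}
\mu^2=\frac{4\lceil T/q\rceil+4Tq\eta^2}{n^2\sigma^2}=O\Big(\frac{d\,(1+\Delta/\alpha)}{\alpha^2n^2}\Big).
\end{equation}

(a) Take $\theta_0=0$ and $\Delta=1$, and convert to $(\epsilon,\delta)$-DP if $\delta\ge e^{-d}$. For smaller $\delta$ we use a folklore conversion to pure DP. Round the output to an $\alpha$-net $\mathcal V$ of the ball of radius $\eta T$, so that $\log|\mathcal V|=O(d\log(2/\alpha))$. With probability $1/10$, output a uniform element of $\mathcal V$ instead. This turns $(\epsilon,\epsilon/(10|\mathcal V|))$-DP into $\epsilon$-DP and changes the accuracy by a constant factor.

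(b) On a $1/n$-net of the unit ball, both $|\nabla F_S(\theta)|$ and $F_S(\theta)-F_S(0)$ have sensitivity $2/n$. The exponential mechanism minimizes either to within $O(d\log n/\epsilon n)$ with probability $0.9$. The first choice gives the pure bound. The second, with $\epsilon=\mu/4$, supplies $\theta_0$ with $\Delta=O(d\log n/\mu n)$, and \eqref{eq:spider} gives the GDP bound.

(c) Take $2^d$ points $x$ of the unit ball at mutual distance at least $1/2$. Let $J\le n$ be the largest integer with $J\epsilon<(d-1)\log2$. Let $S_x$ consist of $J$ Huber losses centered at $x$ and $n-J$ zero losses. If $\alpha\le J/(8n)$, then the output on $S_x$ is within $1/8$ of $x$ with probability at least $1/2$. On the all-zero dataset these $2^d$ disjoint events each have probability at least $e^{-J\epsilon}/2>2^{-d}$, which is impossible.
\end{proof}

\section{Omitted Details in Section~\ref{sec:results}}

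\subsection{Proof of Theorems~\ref{thm:gdp} and~\ref{thm:eps}}

We treat both theorems together, putting $\epsilon=\mu$ and $\lambda=1$ in the GDP case. Since $d\ge k^C$, we may assume $k$ is large. Let $\xi=\epsilon n/\sqrt{d\lambda}$ and set
\[
B=\Big\lfloor\frac d\Gamma\Big\rfloor,\quad s=\max\Big\{1,\frac\lambda{8\Gamma}\Big\},\quad J=\min\Big\{n,\Big\lfloor\frac s\epsilon\Big\rfloor\Big\},\quad L=\big\lceil k\Gamma^2\max\{1,\xi\}^{2/3}\big\rceil,\quad N=\Big\lceil\frac n{JL}\Big\rceil .
\]
Then $B\ge k^2$, $s\le B/4$, $JN\le n$, and $L\le nd$, so Proposition~\ref{prop:core} applies. We claim that $BL/(\Gamma N^2)\ge sk^2$. This is clear if $N=1$. Otherwise $N\le4\epsilon n/(sL)$, and
\[
\frac{BL}{\Gamma N^2}\ge\frac{Bs^2L^3}{16\Gamma\xi^2d\lambda}\ge\frac{sL^3}{256\Gamma^3\xi^2}\ge sk^2 .
\]
Hence the bound $p_0$ in Proposition~\ref{prop:core}(iii) satisfies $e^sp_0\le2^{-k^2/3}$.

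Let $\kappa=n/(JNL)\le1$. The dataset $S$ contains $J$ copies of $\theta\mapsto(\Phi+\kappa D_b)(\Gamma\theta)/(2\Gamma^3)$ for each $b$. Its other records equal $\Phi(\Gamma\theta)/(2\Gamma^3)$. Surplus coordinates are ignored. All records are $1$-Lipschitz and $1$-smooth, and $F_S(\theta)=F(\Gamma\theta)/(2\Gamma^3)$ has a minimizer in the unit ball. Obtain $S'$ by deleting $D_{b_0}$ from the $J$ records that contain it.

Suppose $\alpha$ is below the claimed bound. Then $2\Gamma^2\alpha\le1/(k^3L)$. So the event $\Gamma\hat\theta\in\mathcal E$ has probability at least $1/(\Gamma N)$ under $S$, and at most $p_0$ under $S'$. Apply \eqref{eq:group} to each instance and average. Under GDP, Jensen's inequality gives $1/(\Gamma N)\le\sqrt{ep_0}$, which is false. Under $(\epsilon,\delta)$-DP we get
\[
1\le\Gamma Ne^sp_0+\Gamma ne^s\delta .
\]
The first term is below $1/2$. So is the second: if $s=1$ use $\delta\le k^{-C}/n$, and otherwise use $\delta\le e^{-8\Gamma s}$. This is again a contradiction. \qed

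\subsection{Tools}

The rest of the paper proves Proposition~\ref{prop:core}. We write
\[
E=2^k,\qquad K=E^7,\qquad m=2Bk^2,\qquad\gamma=1/(k^3L).
\]
Also $\Ball(r)$ is the centered ball of radius $r$, and $\clip(x)=\min\{1,\max\{0,x\}\}$. All implied constants are absolute, and $k$ is large. A differentiable function is \emph{tame} if its absolute value, Lipschitz constant, and smoothness constant are at most $k^{O(1)}$.

\begin{lemma}[Smoothing]\label{lem:smooth}
A bounded $\Lambda$-Lipschitz function $\varphi$ has an \emph{$r$-smoothing} $\tilde\varphi$ that is $\Lambda$-Lipschitz and $O(\Lambda/r)$-smooth. The value $\tilde\varphi(w)$ depends only on $\varphi$ on $w+\Ball(r)$, and lies between its minimum and maximum there. If $\varphi$ increases at rate at least $1/2$ in direction $e$ on a neighborhood of that ball, then $\partial_e\tilde\varphi(w)\ge1/2$.
\end{lemma}
\begin{proof}
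With $\tau=r/(6\Lambda)$, let $\tilde\varphi(w)=\sup_a\inf_b\{\varphi(w+a+b)+|b|^2/(4\tau)-|a|^2/(2\tau)\}$. Lasry and Lions \cite{LL} prove that this function is $O(1/\tau)$-smooth. Since $\varphi$ is Lipschitz, one may restrict to $|a|\le r/3$ and $|b|\le2r/3$. The other claims follow from the restricted formula.
\end{proof}

Next, consider the $q+1$ grids of half-open cubes of side $\eta$ in $\R^q$ obtained by shifting the standard grid by multiples of $\frac\eta{q+1}(1,\dots,1)$.

\begin{lemma}[Partition of unity]\label{lem:part}
There are weights $p_C\ge0$, indexed by these cubes, with $\sum_Cp_C=1$ and
\[
\textstyle\sum_C|p_C(u)-p_C(u')|\le16(q+1)^2|u-u'|/\eta .
\]
Within distance $\eta'=\eta/(4q+4)$ of $u$, only the $q+1$ cubes containing $u$ have positive weight. The weights commute with translations by $\eta\mathbb Z^q$.
\end{lemma}
\begin{proof}
Normalize the $1$-Lipschitz functions $(\dist(u,\R^q\setminus C)-\eta')_+$. Each coordinate of $u$ is closer than $2\eta'$ to a face in at most one grid. Some grid is therefore left over, and the sum before normalization is at least $\eta'$.
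\end{proof}

\paragraph{Safe steps.} The variable $w$ consists of five \emph{registers}: $X,X',y\in\R^m$ and $Z,Z'\in\R^{m'}$, where $m'\le mk^{O(1)}$. Call $w$ \emph{confined} if each register has norm at most $2$. Let $\Omega(w)$ be the sum over the registers $Y$ of $\Gamma_0\int_0^{|Y|}\clip(x-1)\,dx$. This function is convex. The constant $\Gamma_0=k^{O(1)}$ is chosen last, to exceed by $1$ the Lipschitz constants of all the functions $G_i$ listed in the next subsection. No other argument depends on its value.

The step from $G$ to $G'$ is \emph{safe at $w$} if
\[
|\nabla(\Omega+(1-\tau)G+\tau G')(w)|\le\gamma\ \text{ for some }\tau\in[0,1]\quad\Longrightarrow\quad G'(w)-G(w)\le5\gamma .
\]
It is \emph{safe} if it is safe at every confined $w$. The \emph{ramp} from $G$ to $G+P$ is the list $G$, $G+2^{-k}P$, $G+2^{-k+1}P,\dots,G+P$. For tame $P$ its first step is safe, because $2^{-k}|P|\le\gamma$. Its other steps are safe provided that, at confined points,
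\begin{equation}\label{eq:ramp}
\chi P\le5\,|\nabla(\Omega+G+\chi P)|\qquad\text{for all }\chi\in(0,1].
\end{equation}

The next lemma says that tame functions can apply an exponentially rough map. It is proved in Appendix~\ref{app:write}.

\begin{lemma}[Writing]\label{lem:write}
Let $u=(X,y)$. Let $P(u)$ and $V(X')$ be tame with $V-P\le20$, and let $\Theta:\Ball(4)\subset\R^{2m}\to\Ball(1)\subset\R^m$ be $E^{21}$-Lipschitz. Suppose that at confined points
\begin{equation}\label{eq:hyp}
|u'-u|\le\tfrac1{200}\ \text{ and }\ |X'-\Theta(u')|\le\tfrac1{200}\quad\Longrightarrow\quad V(X')\le P(u).
\end{equation}
Then $O(k^2)$ safe steps lead from $P$ to $V$. Each function on the way is $P$ or $V$ plus a nonnegative tame term. Near a point $w$, this term depends only on the restriction of $\Theta$ to a ball of radius $E^{-21}$, whose center is a fixed function of $w$.
\end{lemma}

\subsection{The Construction}

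\paragraph{Codewords and keys.} For each stage $t\in[L]$ and each $j\in[B]$, draw $\vartheta_{tj}$ uniformly from $[-k^2,k^2]$. Then draw bits $x_{btj}\in\{\pm1\}$, $b\in[N]$, independently with mean $\tanh\vartheta_{tj}$. We call these bits \emph{column} $(t,j)$. Independently, draw $b_0$ uniformly from $[N]$ and \emph{keys} $\sigma^\pm_{tj}$ uniformly from the unit sphere of $\R^{k^2}$.

Split $y$ into $2B$ slots $y_j^\pm\in\R^{k^2}$. For each $j$, the unit vector $v_{bt}$ has $\sigma_{tj}^{x_{btj}}/\sqrt B$ in slot $(j,x_{btj})$ and zero in the opposite slot. Let
\[
\pi^\pm_{tj}(y)=\big(\langle y_j^\pm,\sigma_{tj}^\pm\rangle-|y_j^\pm|/10\big)_+ .
\]
For an array $h=(h_{tj}^\pm)$, over one or several stages, define
\[
\Rew(h)=\frac1{\sqrt B}\sum_{t,j}(h_{tj}^++h_{tj}^-),\qquad
\Sc_b(h)=\frac1{\sqrt B}\sum_{t,j}(x_{btj}-\tanh\vartheta_{tj})(h_{tj}^+-h_{tj}^-).
\]
Then $|\pi_t(y)|\le|y|$. The functions $\Rew(\pi_t(y))$ and $\Sc_b(\pi_t(y))$ are bounded by $2|y|$, and are $2$- and $4$-Lipschitz respectively. The mean $\bar v_t$ of the $v_{bt}$ has norm at least $1/\sqrt2$.

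Let $P_t(y)=(\frac12-\langle\bar v_t,y\rangle)/L$, multiplied by a smooth radial cutoff that equals $1$ on $\Ball(2)$ and $0$ off $\Ball(3)$. Since $\langle v_{bt},y\rangle\le\Rew(\pi_t(y))+|y|/10$,
\begin{equation}\label{eq:P}
P_t(y)\ge\big(0.3-\Rew(\pi_t(y))\big)/L\qquad\text{for }|y|\le2 .
\end{equation}

\paragraph{Tokens.} A \emph{content} of stage $t$ is a point $\omega=(c,\nu)$, with $\nu=(\nu_0,\dots,\nu_B)$, of the box
\[
\mathcal O_t=[0,10Kt]\times[-20Kt,20Kt]\times[-K,K]^B .
\]
Here $c$ is the count, $\nu_0$ the score, and the rest is a random label. Apply Lemma~\ref{lem:part} in $\R^{B+2}$ with side $1$, and call its cubes \emph{cells}. Attach an independent vector $e_{tA}\sim\mathcal N(0,I_m/(2m))$ to each stage $t$ and cell $A$. The \emph{token} of $\omega$ is
\[
\Enc_t(\omega)=\sum_Ap_A(\omega)e_{tA}\Big/\Big(\sum_Ap_A(\omega)^2\Big)^{1/2}.
\]
For $X\in\R^m$, let $(c_t(X),\nu_t(X))$ be the lexicographically first content whose token is nearest to $X$, and let $\rho_t(X)=\clip(2-10\dist(X,\Enc_t\mathcal O_t))$. Define
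\[
\mathrm{count}_t(X)=\rho_t(X)\,c_t(X),\qquad\mathrm{score}_t(X)=\rho_t(X)\,\nu_{t,0}(X),
\]
and let both be zero for $t=0$.

Let $V_0=0$. For $t\ge1$, let $V_t$ be the $0.01$-smoothing of
\[
X\mapsto\min\Big\{1,\ \min_{\omega\in\mathcal O_t}\Big[\frac t{4L}-\frac c{KL}+2000\big(|X-\Enc_t(\omega)|-0.02\big)_+\Big]\Big\}.
\]
Tokens farther than $0.03$ from $X$ do not affect this minimum. Thus $V_t$ is tame, $-9.75\,t/L\le V_t\le1$, and:
\begin{itemize}
\item[(V1)] if $|X-\Enc_t(\omega)|\le0.01$, then $V_t(X)\le\frac t{4L}-\frac c{KL}$;
\item[(V2)] if $V_t(X)<1$, then $V_t(X)\ge\frac t{4L}-\frac c{KL}$ for some $\omega$ with $|X-\Enc_t(\omega)|\le0.04$.
\end{itemize}

\paragraph{Transitions.} Apply Lemma~\ref{lem:part} in $\R^{2m}$ with side $E^{-10}$. From now on, \emph{cube} refers to these grids. For each stage $t$ and each cube $C$ meeting $\Ball(4)$, draw $g_{tC}\in\mathbb Z^{B+1}$ independently from the law $f(g)\propto\exp(-\|g\|_1/E^3)$. If $C$ has center $(\hat X,\hat y)$, put
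\begin{align*}
c(C)&=\mathrm{count}_{t-1}(\hat X)+K\Rew(\pi_t(\hat y)),\\
a(C)&=\big\lfloor\mathrm{score}_{t-1}(\hat X)+K\Sc_{b_0}(\pi_t(\hat y))\big\rfloor,\qquad \nu(C)=(a(C),0,\dots,0)+g_{tC}.
\end{align*}
For $u\in\Ball(4)$, define $\omega_t(u)=\sum_Cp_C(u)\,(c(C),\nu(C))$ and $\Theta_t(u)=\Enc_t(\omega_t(u))$.

Call the instance \emph{regular} if, for all $t$:
\begin{itemize}
\item[(R1)] all tokens, and the vectors of all cells meeting $\mathcal O_t$, have norm at most $1$;
\item[(R2)] contents with $\|\omega-\omega'\|_\infty>2$ have tokens at distance at least $1/2$;
\item[(R3)] $\|g_{tC}\|_\infty\le E^4$ for all $C$.
\end{itemize}
Regularity fails with probability $e^{-\Omega(m)}$. Indeed, there are $e^{O(Bk)}$ cells, and the bound on their vectors makes $\Enc_t$ an $E$-Lipschitz map. So it suffices to check (R1) and (R2), with some slack, on an $E^{-2}$-net of size $e^{O(Bk)}$. Each token is $\mathcal N(0,I_m/(2m))$, tokens of contents at sup-distance above $1$ are independent, and $m=2Bk^2$. For (R3), there are $e^{O(mk)}$ coordinates, each failing with probability at most $2e^{-E}$.

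On irregular instances we take all functions to be zero and $\mathcal E=\emptyset$. On regular ones, $\omega_t$ maps into $\mathcal O_t$ and is $E^{20}$-Lipschitz, so $\Theta_t$ is $E^{21}$-Lipschitz. Moreover, (V2) and (R2) give
\begin{equation}\label{eq:V}
V_t(X)\ge\frac t{4L}-\frac{\mathrm{count}_t(\hat X)+2}{KL}\qquad\text{whenever }|\hat X-X|\le0.01 .
\end{equation}
This is trivial if $t=0$ or $V_t(X)=1$. Otherwise $\rho_t(\hat X)=1$, and the content decoded from $\hat X$ is within $2$ of the one in (V2).

\paragraph{The landscape.} We build a list of functions of $w$. Stage $t$ starts from $V_{t-1}(X)$ and ramps to $V_{t-1}(X)+P_t(y)$. To check \eqref{eq:ramp}, let $y^*=\bar v_t/|\bar v_t|$. The $y$-part of $\Omega$ is convex and is minimized at $y^*$. Hence
\[
\langle\nabla_y(\Omega+\chi P_t),\,y-y^*\rangle\ge\chi(|\bar v_t|-\langle\bar v_t,y\rangle)/L\ge\chi P_t,
\]
and $|y-y^*|\le3$.

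The stage then passes to $V_t(X')$ by Lemma~\ref{lem:write} with $\Theta=\Theta_t$. To check \eqref{eq:hyp}, take a cube $C$ that minimizes $c(C)$ among those with $p_C(u')>0$. Its center is within $0.01$ of $u$. By (V1), \eqref{eq:V}, and \eqref{eq:P},
\[
V_t(X')\le\frac t{4L}-\frac{c(C)}{KL}\le V_{t-1}(X)+\frac{0.27+2/K-\Rew(\pi_t(y))}L\le V_{t-1}(X)+P_t(y).
\]
The registers $X$ and $X'$ now exchange names.

After stage $L$ we have a list $G_0=0,\dots,G_{T-1}=V_L(X)$ with safe steps, where $T=O(Lk^2)$. Append the constant $G_T=10\gamma T\le0.01$. With $\tau(x)=3x^2-2x^3$, define
\[
F(s,w)=\Omega(w)+G_i(w)+\tau(s-i)\big(G_{i+1}(w)-G_i(w)\big)-10\gamma s\qquad(i\le s\le i+1).
\]
Values and gradients agree at $s=0$ and $s=T$, so we extend $F$ periodically to all $s\in\R$. The users enter only through the terms $P_t$, which are averages over $b$. Let $D_b$ collect these terms, with $\bar v_t$ replaced by $v_{bt}$ and the factor $1/L$ removed. Let $\Phi$ be the rest. Writing $X$ for the register that holds the last token, set
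\[
\mathcal E=\big\{(s,w):\ \mathrm{score}_L(X)/K\ge L/(100k^2N)\big\}.
\]

\begin{proof}[Proof of Proposition~\ref{prop:core}(i)]
The bounds on the dimension and the derivatives follow from tameness. The function $F$ is periodic in $s$ and coercive in $w$, so it has a minimizer, which is confined by the choice of $\Gamma_0$. Before stage $L$ we have $F+10\gamma s\ge-9.75(L-1)/L$. At the later time $s=T-1$, a token with $c=10KL$ gives $F+10\gamma s\le-9.75$. So some minimizer has $T-s=O(k^2)$. Translate it by one period.
\end{proof}

\begin{lemma}\label{lem:stat}
On a regular instance, $|\nabla F(s,w)|\le\gamma$ implies $\mathrm{count}_L(X)/K\ge0.23L$.
\end{lemma}
\begin{proof}
The point $w$ is confined by the choice of $\Gamma_0$. If the current step were safe at $w$, then $\partial_sF\le\frac32\cdot5\gamma-10\gamma<-\gamma$. So it is the last step, and $V_L(X)<G_T\le0.01$. Now apply \eqref{eq:V}.
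\end{proof}

\subsection{Simulating the Optimizer}

The next lemma says that the output token describes a genuine history of presented keys, and that this history is nearly independent of the hidden score.

\begin{lemma}\label{lem:sim}
Fix a $Q$-query algorithm, and condition on the bits, the $\vartheta_{tj}$, the keys, and $b_0$. There are an event \emph{clean} of probability at least $1-2^{-B}$ that implies regularity, an array $h$ defined on that event, and a randomized simulator producing an array $\tilde h$, with these properties.
\begin{enumerate}
\item[(a)] On clean runs, the output has $\mathrm{count}_L(X)/K$ within $1/E$ of $\Rew(h)$, and $\mathrm{score}_L(X)/K$ within $1/E$ of $\Sc_{b_0}(h)$.
\item[(b)] $\PP(\text{clean},\,h\in\mathcal A)\le(1+1/E)\,\PP(\tilde h\in\mathcal A)$ for every $\mathcal A$.
\item[(c)] The simulator uses only the vectors $v_{bt}$ of the permitted users and the values of the maps $\pi_t$ at no more than $E$ adaptively chosen points. Each $\tilde h_t$ is zero or is one of these values multiplied by a number in $[0,1]$, and $|\tilde h_t|\le4$.
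\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Requests.} A \emph{read} $(t,X)$ asks for the stage-$t$ tokens within $0.3$ of $X$, together with their counts and relative contents. It determines $V_t$ and $\mathrm{count}_t$ near $X$. A \emph{write} $(t,u)$ asks for $\Theta_t$ within $E^{-21}$ of $u$. For $t>1$ we precede it by a stage-$(t-1)$ read at the token part of $u$. By Lemma~\ref{lem:write}, each query can be answered from the $v_{bt}$ and at most four requests. We add one read at the output, so there are at most $R=4Q+1$ requests.

\emph{Transcript.} A write \emph{touches} the $2m+1$ cubes containing $u$, and its \emph{anchor} is $\omega_t(u)$. In each stage, join the cubes touched by a common write, and call the connected components \emph{clusters}. The \emph{transcript} consists of the algorithm's coins and the following disclosures.
\begin{itemize}
\item At a write, we disclose the differences $\nu(C)-\nu(C')$ between the touched cubes.
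\item Then, at the $i$th request of either kind, we disclose the vectors of all cells within sup-distance $3i$ of an anchor of their stage, with their positions relative to that anchor.
\end{itemize}
The transcript determines the values $\nu(C)$ up to one \emph{offset} in $\mathbb Z^{B+1}$ per cluster. Relative positions of cells do not depend on the offsets, because the weights sum to one and the cells are invariant under integer translations.

A \emph{forgery} occurs if the $i$th request reads $X$, and $X$ is within $0.3$ of the token of a content at sup-distance above $3i-2$ from every anchor of its stage. A \emph{collision} occurs if a new anchor is within sup-distance $7R$ of an anchor from another cluster of its stage. A run is \emph{clean} if the instance is regular and neither event occurs.

\emph{Histories.} To a write at $u=(X,y)$ in stage $t$ we assign an array $h(u)$. Its stage-$t$ part is $\pi_t(y)$. Its earlier part is $\rho_{t-1}(X)h(u^-)$, where $u^-$ is the first write whose anchor is within $3R$ of the content decoded from $X$. This part is empty if $t=1$ and zero if $\rho_{t-1}(X)=0$. Otherwise $u^-$ exists on a clean run, since there is no forgery.

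We claim that the first two coordinates of $\omega_t(u)/K$ are within $t/E^2$ of $\Rew(h(u))$ and $\Sc_{b_0}(h(u))$. This follows by induction on $t$. Both functionals are linear, and each stage adds an error $O(R+E^4)/K$ from the decoding, the noise, the rounding, and the passage from $u$ to the cube centers. Define $h=\rho_L(X)h(u^-)$ from the last read. This proves (a). It also shows that the $\nu$-coordinates of the anchors stay far from the boundary of $\mathcal O_t$.

On a clean run, the contents relevant to a read lie within $2$ of each other by (R2), so they belong to one cluster, and all their cells are disclosed. The cells relevant to a write are disclosed too. By induction on the requests, all answers, counts, and histories are then computed by a fixed rule from the transcript and the data in (c).

The simulator applies this rule to a transcript that it generates itself. It takes $\nu(C)=g_{tC}$, and it draws a fresh Gaussian vector for each newly disclosed cell of each cluster. It returns zero if the rule becomes undefined, for instance if two merging clusters have overlapping disclosures. This gives (c).

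\emph{Likelihood ratio.} We claim that $a(C)$ varies by at most $4$ over a cluster, as long as the run is clean. The centers in a cluster are within $E^{-9}$ of each other. So $\rho_{t-1}$ varies by at most $10E^{-9}$, and it multiplies a number of size at most $20KL\le E^8$. That number varies by at most $2$ where $\rho_{t-1}>0$, by (R2). The term $K\Sc_{b_0}$ varies by at most $4E^{-2}$, and rounding adds $1$. This proves the claim.

Fix a transcript, possibly partial. The density with which it occurs on a run that is clean so far is at most the density of its coins and Gaussian vectors multiplied by
\[
\sum_{\text{offsets}}\ \prod_{C\text{ touched}}f\big(\nu(C)-(a(C),0,\dots,0)\big).
\]
The sum is over offsets for which the claim holds. We have used that, without collisions, different clusters disclose different cells.

The numbers $a(C)$ in a stage depend only on the transcript and the offsets of the preceding stage. So we may sum from the last stage backward. In each cluster, absorb one value $a(C)$ into the offset. Deleting the remaining shifts, which are at most $4$, changes each factor by at most $\exp(4/E^3)$. At most $E$ cubes are touched, so the sum is at most
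\[
(1+1/E)\sum_{\text{offsets}}\prod_Cf(\nu(C)),
\]
and this last sum is the simulator's. This proves (b). Since $f$ is a product over coordinates, the comparison remains valid if we add a constraint on the label coordinates of the offsets.

\emph{Failures.} Consider the first failure on a regular instance. Under the simulator, given the transcript, the label coordinates of the offsets are independent. Each has an $E^{-2}$-Lipschitz log-probability, and hence atoms of size at most $E^{-2}$. Two anchors from different clusters are therefore within $7R$ with probability at most $(15R/E^2)^B\le E^{-B}$. By the comparison, the first failure is a collision with probability at most $2R^2E^{-B}$.

A forged content involves only undisclosed cells, whose vectors appear as independent factors in the joint density. Its token is within $0.35$ of a given point with probability $e^{-\Omega(m)}$. Take a union bound over an $E^{-2}$-net of such contents and over the requests. The first failure is then a forgery with probability $e^{-\Omega(m)}$. Together with irregularity, these events have probability at most $2^{-B}$.
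\end{proof}

\subsection{Tracing}

\begin{proof}[Proof of Proposition~\ref{prop:core}(iii)]
Given $b_0$ and the $\vartheta_{tj}$, the array $\tilde h$ is independent of the bits of $b_0$, by Lemma~\ref{lem:sim}(c). Thus $\Sc_{b_0}(\tilde h)$ is conditionally a centered linear form in independent signs. Its squared coefficients sum to at most $16L/B$. Hoeffding's inequality gives
\[
\PP\Big(\Sc_{b_0}(\tilde h)\ge\frac L{200k^2N}\Big)\le\exp\Big(-\frac{BL}{32\cdot200^2k^4N^2}\Big).
\]
Now apply parts (a) and (b) of the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}(ii)]
Call a key \emph{missing} if no user holds it. Modify the simulator by setting $\pi^\pm_{tj}=0$ for missing keys. The modified run is independent of those keys. By concentration on the sphere, the two runs differ with probability at most $2BEe^{-k^2/200}\le1/E$. Let $\tilde h$ now denote the modified output. Lemma~\ref{lem:sim}(b) implies that $\PP(\text{clean},h\in\mathcal A)$ and $\PP(\tilde h\in\mathcal A)$ differ by at most $3/E$. With Lemma~\ref{lem:stat}, this gives $\EE\Rew(\tilde h)\ge L/11$.

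Given the bits, $\tilde h$ is independent of $b_0$ and the $\vartheta_{tj}$. Fix a column, drop its indices, and let $\psi(z)=\EE[\tilde h^+-\tilde h^-\mid\vartheta=z]$. The derivative in $z$ of the log-likelihood of the column is $\sum_b(x_b-\tanh z)$. Hence
\[
\EE\Big[(\tilde h^+-\tilde h^-)\sum_b(x_b-\tanh\vartheta)\Big]=\EE\psi'(\vartheta)=\frac{\psi(k^2)-\psi(-k^2)}{2k^2}.
\]
At $z=\pm k^2$, all bits equal $\pm1$ except with probability $Ne^{-2k^2}$. When they do, the opposite key is missing and $\tilde h^\mp=0$. Therefore
\[
\psi(k^2)-\psi(-k^2)\ge\EE\big[(\tilde h^++\tilde h^-)\mathbf 1\{\text{the column is constant}\}\big]-16Ne^{-2k^2}.
\]
A column is nonconstant with probability at most $\EE\min\{1,Ne^{-2|\vartheta|}\}\le1/k$. By Cauchy--Schwarz and $|\tilde h|^2\le16L$, such columns contribute at most $6L/\sqrt k$ to $\EE\Rew(\tilde h)$. Summing over the columns and averaging over $b_0$ gives
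\[
\EE\Sc_{b_0}(\tilde h)\ge L/(40k^2N).
\]
Since $|\Sc_{b_0}(\tilde h)|\le8L$, the score is at least $L/(80k^2N)$ with probability at least $1/(640k^2N)$. Returning to the real run and using Lemma~\ref{lem:sim}(a), the output lies in $\mathcal E$ with probability at least $1/(640k^2N)-3/E\ge1/(\Gamma N)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:write}}\label{app:write}

Let $r=k^{-2}$ and $I=23k$. We first treat maps with a moderate Lipschitz constant.

\begin{lemma}\label{lem:tie}
Let $Y$ be a register, and let $H$ be a $(2/r)$-Lipschitz map from the other registers to $\Ball(1)$. Let $G,G'$ be tame, with $G$ independent of $Y$. Suppose that $G'\le G$ at all confined points with $|Y-H|\le r$. Then there is a tame $W\ge0$, depending on $H$ only within distance $r$ of the current point, such that the following steps are safe: the ramp from $G$ to $G+W$, the step to $G'+W$, and the step to $G'$.
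\end{lemma}
\begin{proof}
Let $\tilde\varphi$ be the $(r^2/200)$-smoothing of $\min\{|Y-H|,5\}$, and let $W_0=(\tilde\varphi-r/2)_+^2\le25$. On a smoothing ball, $Y-H$ moves by at most $r/50$. At a confined point with $W_0>0$ we thus have $|Y-H|\ge0.48r$. Let $e$ be the unit vector along $Y-H$ in register $Y$. Lemma~\ref{lem:smooth} gives
\[
\partial_eW_0\ge\sqrt{W_0}\ge W_0/5 .
\]
Also $\partial_e\Omega\ge0$, by convexity and $|H|\le1$.

Take $W=3(\Lambda+1)W_0/r$, where $\Lambda$ is a fixed bound on the Lipschitz constant of $G'$. Then \eqref{eq:ramp} holds. In the next step, if $|Y-H|>r$ then $\sqrt{W_0}\ge r/3$, so the derivative along $e$ is at least $1>\gamma$. Otherwise $G'\le G$. The last step only decreases the function.
\end{proof}

We next fold an exponentially large ball into a bounded set, in such a way that doubling is a Lipschitz operation near its image.

\begin{lemma}\label{lem:fold}
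For some $m'\le mk^{O(1)}$ there is a finite-valued Borel map $\Psi:\Ball(2^{I+2})\subset\R^{2m}\to\Ball(1)\subset\R^{m'}$ with
\begin{equation}\label{eq:psi}
\big|\,|\Psi(z)-\Psi(z')|-\phi(|z-z'|)\big|\le r^2,\qquad\phi(x)=\sqrt{1-e^{-x^2}} .
\end{equation}
Let $\zeta(Z)$ be a Borel choice of a minimizer of $|Z-\Psi(z)|$, and let $\Delta(Z)$ be the minimum.
\begin{enumerate}
\item[(a)] If $\Delta(Z),\Delta(Z')\le10r$ and $|Z-Z'|\le20r$, then $|\zeta(Z)-\zeta(Z')|\le2|Z-Z'|+O(r^{5/4})$.
\item[(b)] There are $O(1)$-Lipschitz maps $H_0,H_1$ into $\Ball(1)$ such that $|H_0(u)-\Psi(u)|\le r$ when $|u|\le4$, and $|H_1(Z)-\Psi(2\zeta(Z))|\le r$ when $\Delta(Z)\le10r$ and $|\zeta(Z)|\le2^{I+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The kernel $\frac12e^{-|z-z'|^2}$ embeds the ball in Hilbert space with norms $1/\sqrt2$ and distances $\phi(|z-z'|)$. Round to an $(r^2/10)$-net, which has $e^{O(mk)}$ points, and apply the Johnson--Lindenstrauss lemma with distortion $r^2/10$. This gives \eqref{eq:psi}. We use below that $\phi(x)=x-O(x^3)$ and $\phi(2x)\le2\phi(x)$.

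(a) Let $z=\zeta(Z)$, $z'=\zeta(Z')$, $A=\Psi(z)$, and $A'=\Psi(z')$. Then $|A-A'|\le40r$, so $\Psi$ preserves distances among $z$, $z'$, and their midpoint up to $2r^2$. By the parallelogram law, $(A+A')/2$ is within $O(r^{3/2})$ of $\Psi((z+z')/2)$. Since $A$ is a nearest point to $Z$, we get $|Z-(A+A')/2|^2\ge|Z-A|^2-O(r^{5/2})$. Equivalently,
\[
\langle Z-A,A'-A\rangle\le|A'-A|^2/4+O(r^{5/2}).
\]
Adding the symmetric inequality for $Z'$ gives $|A-A'|^2\le2|Z-Z'|\,|A-A'|+O(r^{5/2})$. This implies (a).

(b) On their domains, both maps to be approximated send points at distance $x$ to points at distance at most $5x+O(r^{5/4})$. For the first map this is \eqref{eq:psi}. For the second it follows from (a) if $x\le20r$. If $x>20r$, then $\phi(2\,\cdot)\le2\phi$ gives the bound $2x+41r$. So each map is $O(1)$-Lipschitz on a maximal $r^{5/4}$-separated subset of its domain. Extend it from that subset by Kirszbraun's theorem and project onto $\Ball(1)$. The error is $O(r^{5/4})\le r$.
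\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:write}]
For $0\le i\le I$, let
\[
\mathcal K_i=\big\{(u,\Psi(2^iu')):\ |u'|\le4,\ |u-u'|\le20ir\big\}.
\]
By Lemma~\ref{lem:smooth} there is a tame $U_i(u,Z)\in[0,20]$ that vanishes within $2r$ of $\mathcal K_i$ and equals $20$ at distance $5r$ or more.

Suppose $|u|\le3$ and $U_i(u,Z)<20$. Some point $(u_1,\Psi(2^iu_1'))$ of $\mathcal K_i$ is then within $5r$ of $(u,Z)$. By \eqref{eq:psi}, $|\zeta(Z)-2^iu_1'|\le11r$. Hence
\begin{equation}\label{eq:U}
\Delta(Z)\le5r,\qquad|2^{-i}\zeta(Z)-u|\le20(i+1)r=O(1/k).
\end{equation}

Lemma~\ref{lem:tie} with $H=H_0(u)$ leads from $P$ to $P+U_0(u,Z)$. For $i<I$, the same lemma with $H=H_1(Z)$ leads from $P+U_i(u,Z)$ to $P+U_{i+1}(u,Z')$. Its hypothesis is trivial if $U_i=20$. Otherwise \eqref{eq:U} shows that $(u,\Psi(2\zeta(Z)))\in\mathcal K_{i+1}$, so $|Z'-H_1(Z)|\le r$ forces $U_{i+1}=0$. Exchanging the names $Z,Z'$ after each round, we reach $P+U_I(u,Z)$.

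For $\Delta(Z)\le9r$, let $\Dec(Z)$ be the average of $2^{-I}\zeta$ over $Z+\Ball(r)$. Two such balls with centers at distance $x\le r$ have uniform laws within total variation $m'x/r$. On their union, $\zeta$ oscillates by at most $7r$, by Lemma~\ref{lem:fold}(a). So $\Dec$ is locally Lipschitz with constant $7m'2^{-I}\le E^{-21}$, and
\[
H(Z)=\clip(6-\Delta(Z)/r)\,\Theta(\Dec(Z)),
\]
extended by zero, is $(2/r)$-Lipschitz.

Apply Lemma~\ref{lem:tie} once more, with this $H$ and $Y=X'$, to pass from $P+U_I$ to $V$. If $U_I=20$, its hypothesis is the assumption $V-P\le20$. Otherwise \eqref{eq:U} gives $H(Z)=\Theta(u')$ with $|u'-u|=O(1/k)$, and \eqref{eq:hyp} applies.

We have used $I+2$ rounds of $k+3$ steps each. Only the last round involves $\Theta$. Near a given point, its added term either does not depend on $\Theta$, or depends on it only within $E^{-21}$ of $\Dec(Z)$.
\end{proof}

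\end{document}
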